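# True KKT Residuals in Weakly Convex Stochastic Programming: Sample Complexity $n/\epsilon$ for Subproblem Methods in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to make the Karush–Kuhn–Tucker (KKT) residual of a stochastic program in $\mathbb R^n$ small at the returned point itself, with no Lipschitz condition on gradients. For convex Lipschitz sample functions on a compact convex set, we prove that one regularized sample average problem with a Gaussian linear tilt attains expected stationarity residual $O(n/N+n^{1/4}/\sqrt N)$ from $N$ samples. This improves the known rate $O(\sqrt{n/N})$. For Lipschitz weakly convex programs with bounded expectation constraints, whose Slater margin dominates the nonconvexity of the constraints, we obtain expected KKT residual $\epsilon$ from $O(n/\epsilon+\epsilon^{-6})$ samples. Conversely, $\Omega(n/\epsilon)$ samples are necessary, even for convex $C^\infty$ functions, for every *subproblem method*. Such a method accesses the samples through local information and exact solutions of weighted, convexly regularized sample problems, with any finite number of calls fixed in advance. For these methods the sample complexity is therefore $\Theta(n/\epsilon)$ when $n\ge\epsilon^{-2}$ in the convex case without functional constraints, and when $n\ge\epsilon^{-5}$ in the weakly convex constrained case.

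## 1 Introduction

This paper concerns the expectation-constrained program
$$
\min_{x\in X_0}\ f(x)=\mathbb E[F(x,\xi)]\quad\text{s.t.}\quad g_j(x)=\mathbb E[G_j(x,\xi)]\le0,\quad j=1,\dots,p. \tag{1.1}
$$
The set $X_0\subset\mathbb R^n$ is compact and convex, and $\xi$ is a random element of a set $\Xi$. The sample functions are Lipschitz and weakly convex on an open convex set $\mathcal O_0\supset X_0$, and they need not be differentiable. Write $L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$, and let $\mathcal N(x)$ be the normal cone of $X_0$ at $x$. For $x\in X_0$ and $\lambda\ge0$, put
$$
\begin{gathered}
S(x,\lambda)=\operatorname{dist}\big(0,\partial_xL(x,\lambda)+\mathcal N(x)\big),\qquad V(x)=\max\{0,g_1(x),\dots,g_p(x)\},\\
\mathcal R(x,\lambda)=S(x,\lambda)+V(x)+\sum_j\lambda_j|g_j(x)|.
\end{gathered}\tag{1.2}
$$
We call $\mathcal R$ the *true KKT residual*, because it is evaluated at the pair that is returned.

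The complexity theory of weakly convex optimization mostly controls a different quantity. Davis and Drusvyatskiy [8] make the gradient of the Moreau envelope at most $\epsilon$ with $O(\epsilon^{-4})$ samples, and Li and Pan [12] show that this order is optimal for first-order oracles. With expectation constraints, Ma, Lin and Yang [14] and Boob, Deng and Lan [4] obtain bounds of order $\epsilon^{-6}$. Liu and Xu [13] reduce the number of subgradients to $O(\epsilon^{-4})$. These results certify an unknown point near the output. The residual at the output may still be of order one.

Zhang, Liu, Xiao and Zhang [19], whose paper is our starting point, ask for more. After analyzing a stochastic proximal method of multipliers through the Moreau envelope, they state in their Theorem 4.1 a dimension-free bound for the projected gradient of the Lagrangian at the iterates. The comparison between the two measures used there requires Lipschitz gradients, which are not assumed. For example, at $x=\delta$ the function $\sqrt{x^2+\delta^2}$ has derivative $1/\sqrt2$, while its Moreau gradient tends to zero with $\delta$. This leaves the question of what a true KKT guarantee costs under weak convexity.

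The closest earlier results concern convex problems. Foster et al. [10] obtain a dimension-free sample bound that depends polylogarithmically on the Lipschitz constant of the gradient, and ask whether smoothness can be dispensed with. Areces, Duchi and Sommers show that stationarity is attainable without smoothness [2]. They also prove that a randomly tilted, regularized sample average solution has expected residual of order $\sqrt{n/N}$ [3], which corresponds to $O(n/\epsilon^2)$ samples.

We show that the cost in high dimension is $n/\epsilon$ for the class of methods described in (c) below. The upper bound is attained by the following algorithm. Let $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le B\}$.

**TSAopt**: stochastic approximation followed by one tilted subproblem.

- **Step 0.** Input $x^1\in X_0$, positive integers $T,N$, and positive parameters $B,\alpha,s$.
- **Step 1.** For $t=1,\dots,T$, apply $T^2$ steps of projected stochastic subgradient descent–ascent, each with a fresh sample, to
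$$\min_{x\in X_0}\max_{\lambda\in\Lambda}\ K_t(x,\lambda)=L(x,\lambda)+\tfrac\alpha2\|x-x^t\|^2 .$$
 Let $(x^{t+1},\lambda^{t+1})$ be the average of the inner iterates.
- **Step 2.** Draw $R$ uniformly from $\{1,\dots,T\}$, and set $\bar x=x^R$, $\bar\lambda=\lambda^{R+1}$.
- **Step 3.** Draw fresh samples $\xi_1,\dots,\xi_N$ and a centered Gaussian vector $W$ with covariance $s^2I$. Compute
$$x^{\rm out}=\operatorname*{argmin}_{x\in X_0}\ \sum_{i=1}^N\Big[F(x,\xi_i)+\langle\bar\lambda,G(x,\xi_i)\rangle+\tfrac\alpha2\|x-\bar x\|^2\Big]-\langle W,x\rangle .$$
- **Output.** $(x^{\rm out},\bar\lambda)$.

Our results are as follows.

**(a)** For convex Lipschitz sample functions on $X_0$, without functional constraints, one tilted subproblem gives expected residual $O(n/N+n^{1/4}/\sqrt N)$. Hence $O(n/\epsilon+\sqrt n/\epsilon^2)$ samples suffice (Corollary 3.1).

**(b)** Under Assumptions (A1)–(A6), which include a Slater margin condition weaker than the one in [19, Lemma 2.5], TSAopt attains $\mathbb E\mathcal R\le\epsilon$ with $O(n/\epsilon+\epsilon^{-6})$ samples (Theorem 3.2).

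**(c)** Consider any method that may reuse its $N$ samples, evaluate all their derivatives, and exactly minimize nonnegative combinations of them plus arbitrary convex terms. Its number of calls is any finite number fixed in advance. There is a convex $C^\infty$ instance with Lipschitz constant $1$ on which its residual is at least $\frac1{80}\min\{1,n/N\}$ with probability at least $3/4$ (Theorem 4.1). For these methods, (a) is thus optimal when $n\ge\epsilon^{-2}$, and (b) is optimal when $n\ge\epsilon^{-5}$.

Several ingredients are borrowed. The random tilt is taken from [3], and comparing the laws of tilted solutions by a change of variables goes back to objective perturbation in differential privacy [7]. Step 1 is the proximally guided scheme of [16]. The gain in (a) comes from a one-sided, dimension-free bound on the correlation between the tilt and a subgradient, combined with a self-bounding argument. In (c), the idea of disabling identified samples comes from adaptive data analysis [11, 18], and the Ramsey argument follows work on private threshold learning [1, 5]. We realize these mechanisms within one convex function, in a form that withstands exact subproblem solves. The order $n/\epsilon$ also governs the excess risk of the worst empirical minimizer in high dimension [6, 9]. There regularization removes it, whereas here it does not.

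Section 2 establishes the properties of the tilted subproblem. Section 3 proves (a) and (b), Section 4 proves (c), and Section 5 states what remains open.

## 2 Properties of TSAopt

A function is $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex. We use the following assumptions on Problem (1.1).

- **(A1)** Independent samples of $\xi$ are available. The sample functions are measurable and integrable in $\xi$ for each $x\in\mathcal O_0$.
- **(A2)** $X_0$ is nonempty, compact and convex, with diameter at most $D_0$.
- **(A3)** $\|G(x,\xi)\|\le\nu_g$ on $X_0\times\Xi$.
- **(A4)** Each $F(\cdot,\xi)$ and $G_j(\cdot,\xi)$ is $\kappa$-Lipschitz on $\mathcal O_0$.
- **(A5)** On $\mathcal O_0$, each $F(\cdot,\xi)$ is $\rho_f$-weakly convex and each $G_j(\cdot,\xi)$ is $\rho_g$-weakly convex.
- **(A6)** Some $\hat x\in X_0$ satisfies $g_j(\hat x)\le-\epsilon_0$ for all $j$, where $\mu_0:=\epsilon_0-\rho_gD_0^2/2>0$.

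The point $\hat x$ need not be known. For convex constraints, (A6) is Slater's condition. We analyze Step 3 for a general integrand $\ell$ satisfying the next condition.

- **(B)** $\ell(x,\xi)$ is measurable and integrable in $\xi$, and strongly convex in $x\in\mathcal O_0$. Its subgradients at points of $X_0$ have norm at most $\kappa_\ell$.

The modulus of strong convexity will not enter the residual bound. Put
$$\bar\ell(x)=\mathbb E\,\ell(x,\xi),\qquad r(x)=\operatorname{dist}\big(0,\partial\bar\ell(x)+\mathcal N(x)\big)\le\kappa_\ell .$$
By monotone convergence, directional derivatives satisfy $\bar\ell'(x;u)=\mathbb E\,\ell'(x,\xi;u)$. We write $\Pi_C$ for the projection onto $C$. Projections onto the subdifferentials and normal cones below are measurable in their parameters [17, Chapter 14].

In the first two lemmas, $\phi$ is a closed strongly convex function with domain $X_0$, and $\psi$ is convex on $\mathcal O_0$. The map $v:X_0\to\mathbb R^n$ is any Borel selection of $\partial\psi$. Define
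$$x(w)=\operatorname{argmin}\{\phi-\langle w,\cdot\rangle\},\qquad x^+(w)=\operatorname{argmin}\{\phi+\psi-\langle w,\cdot\rangle\}.$$
The optimality conditions give
$$x^+\big(w+v(x(w))\big)=x(w). \tag{2.1}$$

**Lemma 2.1.** *For every Borel function $H\ge0$ on $\mathbb R^n$,*
$$\int H\big(w+v(x(w))\big)\,dw\le\int H(w)\,dw. \tag{2.2}$$

**Proof.** Since $\psi$ is Lipschitz near $X_0$, we may change it away from $X_0$ so that it is finite and convex on $\mathbb R^n$.

First let $\psi$ be $C^2$. The map $x(\cdot)=\nabla\phi^*$ is Lipschitz, and its derivative is symmetric positive semidefinite almost everywhere. The map $w\mapsto w+\nabla\psi(x(w))$ is Lipschitz, and it is injective by (2.1). Its Jacobian is
$$\det\big(I+\nabla^2\psi(x(w))\,\nabla^2\phi^*(w)\big)\ge1,$$
because a product of two positive semidefinite matrices has nonnegative eigenvalues. The area formula gives (2.2).

Next, the class of Borel fields $v$ satisfying (2.2) is closed under pointwise limits. For continuous $H$ this is Fatou's lemma. The inequality then extends to indicators of open sets, and by outer regularity of Lebesgue measure to all Borel $H\ge0$. By mollification, (2.2) therefore holds for gradients of $C^1$ convex functions.

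Gradients of Moreau envelopes converge pointwise to the least-norm subgradient as the smoothing parameter tends to zero. Apply this to $\psi-\langle z,\cdot\rangle$ and add the linear term back. We obtain (2.2) for each selection $v_z(x)=\Pi_{\partial\psi(x)}(z)$, $z\in\mathbb R^n$.

Suppose now that $v=v_{z_k}$ on $E_k$, where $(E_k)$ is a countable Borel partition of $X_0$. Apply (2.2) to $v_{z_k}$ with the function $H(w)\mathbf 1\{x^+(w)\in E_k\}$, use (2.1), and sum over $k$. This proves (2.2) for $v$. Finally, every Borel selection is a uniform limit of such selections, since $\|v_z(x)-v(x)\|\le\|z-v(x)\|$. $\square$

The next lemma applies this inequality to all positive multiples of $\psi$. It shows that a subgradient cannot point substantially against the tilt, whatever the dimension.

**Lemma 2.2.** *Suppose $\|v\|\le1$. Let $W$ be centered Gaussian with covariance $s^2I$, and put $Z=s^{-2}\langle W,v(x(W))\rangle$. Then*
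$$\mathbb EZ\ge0,\qquad \mathbb E[-Z]_+\le1/s. \tag{2.3}$$
*Moreover, for every Borel function $h:X_0\to[0,1]$,*
$$\mathbb E\,h(x^+(W))\ge\mathbb E\,h(x(W))-\mathbb EZ-\frac1s-\frac1{2s^2}. \tag{2.4}$$

**Proof.** In (2.2), let $H(w)$ be $h(x^+(w))$ times the density of $W$. By (2.1),
$$\mathbb E\,h(x^+(W))\ge\mathbb E\Big[h(x(W))\exp\Big(-Z-\frac1{2s^2}\Big)\Big]. \tag{2.5}$$
The same argument for $t\psi$, $tv$ and $h\equiv1$ gives
$$\mathbb E\,e^{-tZ}\le e^{t^2/(2s^2)}\qquad(t>0).$$
Jensen's inequality and $t\downarrow0$ yield $\mathbb EZ\ge0$. Taking $t=s$ and using $[a]_+\le e^{a-1}$ yields $s\,\mathbb E[-Z]_+\le e^{-1/2}$. This proves (2.3), and hence $\mathbb E[Z]_+\le\mathbb EZ+1/s$. Since $he^{-a}\ge h-[a]_+$ for $h\in[0,1]$, inequality (2.4) follows from (2.5). $\square$

For nondifferentiable integrands we also need sample subgradients whose mean nearly attains the residual.

**Lemma 2.3.** *Let (A2) and (B) hold, and let $\delta>0$. There is a jointly measurable selection $v(x,\xi)\in\partial\ell(x,\xi)$ whose mean $\bar v(x)$ satisfies*
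$$\operatorname{dist}\big(0,\bar v(x)+\mathcal N(x)\big)\le r(x)+\delta\qquad(x\in X_0).$$

**Proof.** Fix $x$, and define
$$\chi(z)=\mathbb E\max_{v\in\partial\ell(x,\xi)}\big\{\langle z,v\rangle-\tfrac12\|v\|^2\big\}.$$
This function is $C^1$, with $\nabla\chi(z)=\mathbb E\,\Pi_{\partial\ell(x,\xi)}(z)$. For any $v_0\in\partial\bar\ell(x)$,
$$\chi(z)\ge\bar\ell'(x;z)-\kappa_\ell^2/2\ge\langle z,v_0\rangle-\kappa_\ell^2/2 .$$
Thus $\chi-\langle\cdot,v_0\rangle$ is bounded below, so it has arbitrarily small gradients. Consequently $v_0$ lies in the closure of $\nabla\chi(\mathbb Q^n)$.

Enumerate $\mathbb Q^n$, and let $z(x)$ be the first $z$ with $\operatorname{dist}(0,\nabla\chi(z)+\mathcal N(x))\le r(x)+\delta$. Then $v(x,\xi)=\Pi_{\partial\ell(x,\xi)}(z(x))$ has the required properties. $\square$

## 3 Sample Complexities of TSAopt

We first bound the population residual of the tilted solution.

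**Theorem 3.1.** *Let (A2) and (B) hold, and let $\xi_1,\dots,\xi_N$ be independent samples. Let $W$ be an independent centered Gaussian vector with covariance $s^2I$, where*
$$s=\kappa_\ell\big(4\sqrt n+2n^{-1/4}\sqrt N\big).$$
*Then the minimizer $x_N$ of $\sum_{i=1}^N\ell(x,\xi_i)-\langle W,x\rangle$ over $X_0$ satisfies*
$$\mathbb E\,r(x_N)\le9\kappa_\ell\Big(\frac nN+\frac{n^{1/4}}{\sqrt N}\Big). \tag{3.1}$$

**Proof.** By scaling, assume $\kappa_\ell=1$. Write $A=\mathbb E\,r(x_N)$. Let $m(x)$ be the least-norm element of $\partial\bar\ell(x)+\mathcal N(x)$. Put $u(x)=-m(x)/\|m(x)\|$, with $u(x)=0$ if $m(x)=0$.

The projection inequality gives $\langle u(x),w\rangle\le-r(x)$ for all $w\in\partial\bar\ell(x)+\mathcal N(x)$. Since $\mathcal N(x)$ is a cone,
$$\bar\ell'(x;u(x))\le-r(x),\qquad\langle u(x),\nu\rangle\le0\quad\text{for all }\nu\in\mathcal N(x). \tag{3.2}$$
Define $d(x,\xi)=\ell'(x,\xi;u(x))\in[-1,1]$.

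Draw one more sample $\xi_{N+1}$, and let $x_{N+1}$ be the solution with $N+1$ samples and the same $W$. As $\xi_{N+1}$ is independent of $x_N$,
$$\mathbb E\,d(x_N,\xi_{N+1})\le-A. \tag{3.3}$$
Optimality of $x_{N+1}$ means $W\in\sum_{i\le N+1}\partial\ell(x_{N+1},\xi_i)+\mathcal N(x_{N+1})$. Together with (3.2), this gives $\sum_{i\le N+1}d(x_{N+1},\xi_i)\ge-\|W\|$. By symmetry of the samples,
$$\mathbb E\,d(x_{N+1},\xi_{N+1})\ge-\frac{s\sqrt n}{N}. \tag{3.4}$$

Take $v(x,\xi)$ from Lemma 2.3 and put $Z=s^{-2}\langle W,v(x_N,\xi_{N+1})\rangle$. Conditionally on the samples, apply (2.4) with $\phi=\sum_{i\le N}\ell(\cdot,\xi_i)$ restricted to $X_0$, with $\psi=\ell(\cdot,\xi_{N+1})$, and with $h=(1-d(\cdot,\xi_{N+1}))/2$. In view of (3.3) and (3.4),
$$A\le\frac{s\sqrt n}N+2\,\mathbb EZ+\frac2s+\frac1{s^2}. \tag{3.5}$$

It remains to bound $\mathbb EZ$ in terms of $A$. Let $\nu(x)=\Pi_{\mathcal N(x)}(-\bar v(x))$. Then $\|\nu(x)\|\le1$, so $\nu$ is a selection of the subdifferential of $\operatorname{dist}(\cdot,X_0)$. By (2.3), $\mathbb E\langle W,\nu(x_N)\rangle\ge0$. Averaging over $\xi_{N+1}$ first, we get
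$$s^2\,\mathbb EZ=\mathbb E\langle W,\bar v(x_N)\rangle\le\mathbb E\langle W,\bar v(x_N)+\nu(x_N)\rangle\le\mathbb E\big[\|W\|(r(x_N)+\delta)\big].$$
Furthermore,
$$\mathbb E\big[\|W\|-s\sqrt n\big]_+\le\frac{\mathbb E\,\big|\|W\|^2-s^2n\big|}{2s\sqrt n}\le s .$$
Since $r\le1$, it follows that $\mathbb EZ\le(\sqrt n\,A+1+\sqrt n\,\delta)/s$. Substitute this in (3.5) and let $\delta\downarrow0$:
$$A\le\frac{s\sqrt n}N+\frac{2\sqrt n}sA+\frac4s+\frac1{s^2}.$$
Because $s\ge4\sqrt n$, this implies $A\le2s\sqrt n/N+9/s$. The choice of $s$ now gives (3.1). $\square$

**Corollary 3.1.** *Let $p=0$, let (A1), (A2) and (A4) hold, and let each $F(\cdot,\xi)$ be convex. One tilted subproblem with $N$ samples yields $x_N\in X_0$ with*
$$\mathbb E\operatorname{dist}\big(0,\partial f(x_N)+\mathcal N(x_N)\big)\le19\kappa\Big(\frac nN+\frac{n^{1/4}}{\sqrt N}\Big).$$

**Proof.** Fix $x^1\in X_0$. Apply Theorem 3.1 to $\ell=F+\frac{\kappa}{2ND_0}\|x-x^1\|^2$ with $\kappa_\ell=2\kappa$. The quadratic term changes the residual by at most $\kappa/N$. $\square$

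We return to Problem (1.1) and choose
$$
\begin{gathered}
B=\frac{2\kappa D_0+\rho_fD_0^2}{\mu_0},\qquad\alpha=2(\rho_f+B\rho_g)+1,\\
\bar\kappa=(1+B)\kappa+\alpha D_0,\qquad s=\bar\kappa\big(4\sqrt n+2n^{-1/4}\sqrt N\big).
\end{gathered}\tag{3.6}
$$
Put $e_N=9\bar\kappa(n/N+n^{1/4}/\sqrt N)$. The next proposition shows that Step 3 turns a small Moreau gradient into a small true residual, however its input was obtained.

**Proposition 3.1.** *Let (A1)–(A6) and (3.6) hold. Fix $\bar x\in X_0$ and $\bar\lambda\in\Lambda$, and let $\tilde x$ minimize $L(\cdot,\bar\lambda)+\frac\alpha2\|\cdot-\bar x\|^2$ over $X_0$. Then Step 3 satisfies*
$$\alpha\,\mathbb E\|x^{\rm out}-\tilde x\|\le2e_N,\qquad\mathbb E\,S(x^{\rm out},\bar\lambda)\le\alpha\|\bar x-\tilde x\|+3e_N .$$

**Proof.** The summand $\ell$ in Step 3 is $\alpha/2$-strongly convex and satisfies (B) with $\kappa_\ell=\bar\kappa$. Hence $\mathbb E\,r(x^{\rm out})\le e_N$. Strong convexity gives $\alpha\|x-\tilde x\|\le2r(x)$, and the sum rule gives $S(x,\bar\lambda)\le r(x)+\alpha\|x-\bar x\|$. Both claims follow. $\square$

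For Step 1 we use the following standard estimate [15, Section 3.1]. Consider a convex–concave function on a product of compact convex sets, of diameter at most $D$. Suppose its unbiased stochastic subgradient–supergradient pairs have norm at most $M$. After $J$ projected descent–ascent steps of size $D/(M\sqrt J)$, the averaged iterate has expected duality gap at most $4DM/\sqrt J$. We use this step size, with $D=D_0+2B$, $M=\bar\kappa+\nu_g$ and $J=T^2$.

**Theorem 3.2.** *Let (A1)–(A6) and (3.6) hold. TSAopt uses $T^3+N$ samples and satisfies*
$$\mathbb E\,\mathcal R(x^{\rm out},\bar\lambda)\le C\Big(\frac1{\sqrt T}+\frac nN+\frac{n^{1/4}}{\sqrt N}\Big),$$
*where $C$ depends only on $D_0,\nu_g,\kappa,\rho_f,\rho_g,\epsilon_0$. In particular, for $0<\epsilon\le1$, expected residual at most $\epsilon$ is attained with $O(n/\epsilon+\epsilon^{-6})$ samples.*

**Proof.** The constant $C$ may change from line to line. Define
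$$P(x)=\max_{\lambda\in\Lambda}L(x,\lambda)=f(x)+BV(x),\qquad\Gamma(x,\lambda)=BV(x)-\langle\lambda,g(x)\rangle .$$
Note that $\Gamma\ge0$ for $\lambda\in\Lambda$. Let $\Delta_t$ be the duality gap of $(x^{t+1},\lambda^{t+1})$ for $K_t$, so that $\mathbb E\Delta_t\le C/T$. Let $\tilde x^t$ minimize $K_t(\cdot,\lambda^{t+1})$ over $X_0$. The definition of the gap and strong convexity give
$$P(x^{t+1})+\tfrac\alpha2\|x^{t+1}-x^t\|^2\le P(x^t)+\Delta_t,$$
$$\Gamma(x^{t+1},\lambda^{t+1})+\tfrac\alpha4\|x^{t+1}-\tilde x^t\|^2\le\Delta_t .$$
The oscillation of $P$ on $X_0$ is at most $(1+B)\kappa D_0$. Averaging over $t$, we obtain
$$\mathbb E\Big[\|x^{R+1}-x^R\|^2+\|x^{R+1}-\tilde x^R\|^2+\Gamma(x^{R+1},\bar\lambda)\Big]\le C/T .$$

From now on, $S,V,\Gamma$ denote their values at $(x^{\rm out},\bar\lambda)$. Apply Proposition 3.1 conditionally on Steps 1 and 2. Since $\Gamma(\cdot,\bar\lambda)$ is $2B\kappa$-Lipschitz,
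$$\mathbb E[S+\Gamma]\le C\big(T^{-1/2}+e_N\big). \tag{3.7}$$

Weak convexity of the Lagrangian yields
$$L(\hat x,\bar\lambda)\ge L(x^{\rm out},\bar\lambda)-D_0S-\tfrac12(\rho_f+\rho_g\|\bar\lambda\|_1)D_0^2 .$$
We also have $\langle\bar\lambda,g(x^{\rm out})\rangle\ge-\Gamma$. Therefore (A6) and the choice of $B$ imply
$$\|\bar\lambda\|_1\le\frac B2+\frac{D_0S+\Gamma}{\mu_0}.$$
Since $\Gamma\ge(B-\|\bar\lambda\|_1)V$ and $V\le\nu_g$, we get
$$\frac B2V\le\Gamma+\frac{\nu_g}{\mu_0}(D_0S+\Gamma).$$
Finally, at $x^{\rm out}$,
$$\sum_j\bar\lambda_j|g_j|=2\sum_j\bar\lambda_j[g_j]_+-\langle\bar\lambda,g\rangle\le BV+\Gamma .$$
Thus $\mathcal R\le C(S+\Gamma)$, and (3.7) proves the estimate.

For the last claim, take $T$ of order $\epsilon^{-2}$ and $N$ of order $n/\epsilon+\sqrt n/\epsilon^2$, and use $\sqrt n/\epsilon^2\le n/\epsilon+\epsilon^{-3}$. $\square$

## 4 Lower Bound Analysis

A *subproblem method with $N$ samples and $Q$ calls* is a possibly randomized procedure of the following kind. It knows $X_0$ and the constants in the assumptions. The samples $\xi_1,\dots,\xi_N$ are drawn once and may be reused. In each call the method chooses weights $\omega_{ij}\ge0$ and a closed proper convex function $\pi$ that is finite somewhere on $X_0$. It receives the lexicographically smallest global minimizer of
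$$\sum_{i=1}^N\Big[\omega_{i0}F(x,\xi_i)+\sum_{j=1}^p\omega_{ij}G_j(x,\xi_i)\Big]+\pi(x)\quad\text{over }X_0. \tag{4.1}$$
It also receives the values, subdifferentials and all existing derivatives of all sample functions at that point. After at most $Q$ adaptive calls, it outputs a pair in $X_0\times\mathbb R^p_+$. Its other computations are unrestricted.

Taking $\pi$ to be the indicator of a point gives a local query. The class therefore contains stochastic subgradient methods, the method of [19], stochastic proximal point methods, regularized or tilted sample average approximation, and TSAopt.

The hard instance has one median problem for each coordinate, and the coordinates live on very different scales. To solve one of these problems, the method must land next to one of its samples. That sample then carries no information about the later coordinates. The first lemma provides the spacing that forces such a landing.

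**Lemma 4.1.** *For every integer $K\ge2$ and every $\gamma>0$, there are an integer $U$ and a random sequence $z_1<\dots<z_K$ in $\{1,\dots,U\}$ with the following property. If $j<K$ and $Y$ is a function of $(z_i)_{i\ne j,j+1}$ and of independent randomness, then*
$$\Pr\big[z_j-\tfrac12<Y<z_{j+1}+\tfrac12\big]\le\gamma .$$

**Proof.** By conditioning and rounding, it suffices to treat deterministic predictors with values in $\{1,\dots,U\}$. Consider the finite game in which one player chooses $z$ and the other chooses predictors $Y_1,\dots,Y_{K-1}$. The payoff is the number of indices $j$ with $Y_j\in[z_j,z_{j+1}]$.

Fix a mixed strategy of the second player, and let $q_j(z)$ be the probability of the $j$-th event. Color each $K$-element set $z$ by $\{j:q_j(z)>\gamma/K\}$. Fix an integer $k>K/\gamma$. By Ramsey's theorem, if $U$ is large enough in terms of $K$ and $k$, there is a set of $K+2k$ integers all of whose $K$-element subsets have the same color.

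Suppose this color contains $j$. Use the first $j-1$ and the last $K-j-1$ of these integers as the coordinates other than $z_j,z_{j+1}$. This fixes the law of $Y_j$. The remaining integers supply at least $k$ disjoint intervals $[z_j,z_{j+1}]$, each of probability greater than $\gamma/K$, which is impossible.

The color is thus empty, so some $z$ has expected payoff at most $\gamma$. The minimax theorem gives a distribution of $z$ with expected payoff at most $\gamma$ against all predictors. $\square$

We now construct the instance. Given $n,N,Q\ge1$, set
$$M=4n,\qquad K=3M+2,\qquad Q'=n(Q+1),\qquad\gamma=\frac1{20KQ'(M+2)^{Q'}},$$
and take $U$ from Lemma 4.1.

Consider words $a$ over the alphabet $\{0,1,\dots,M+1\}$. The letters $0$ and $M+1$ are called *outer*, and $a_{<t}$ denotes the prefix of length $t-1$. For every word $a$ of length less than $n$, draw an independent copy $z^a$ of the sequence in Lemma 4.1. Define disjoint *cells*
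$$C^a_0=(-\infty,z^a_1],\qquad C^a_l=[z^a_{3l-1},z^a_{3l+1}]\quad(1\le l\le M),\qquad C^a_{M+1}=[z^a_K,\infty).$$
For each label $l\in\{1,\dots,M\}$, put
$$\tau_{a,l}=\begin{cases}0&\text{if the letter }l\text{ occurs in }a,\\ z^a_{3l}&\text{otherwise.}\end{cases}$$

Choose a smooth partition of unity $(\chi_{a,l})_{l=0}^{M+1}$ on $\mathbb R$ with $\chi_{a,l}=1$ on $C^a_l$. For $1\le t\le n$, let
$$\Theta_{t,l}(y)=\sum_{|a|=t-1}\tau_{a,l}\prod_{k<t}\chi_{a_{<k},a_k}(y_k)\in[0,U].$$
This function depends only on $y_1,\dots,y_{t-1}$, and its derivatives involving $y_k$ vanish when $y_k\notin[1,U]$. There are finitely many realizations of the construction, so one constant $C_\Theta$ bounds all the norms $\|\nabla\Theta_{t,l}\|$ and $\|\nabla^2\Theta_{t,l}\|$.

Let $h$ be a smooth convex function with $h(u)=|u|$ for $|u|\ge1$. Put $b(u)=\sqrt{1+u^2}$ and $\beta=b''(U+1)\in(0,1)$. Fix $\eta\in(0,1/2]$ with
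$$2\sqrt n\,(U+1)\eta\le1,\qquad16C_\Theta\eta\le\beta,\qquad256U\eta<\beta. \tag{4.2}$$
Writing $y_t=x_t/\eta^t$, define
$$F_l(x)=\frac1{2\sqrt n}\sum_{t=1}^n\eta^t\Big[h\big(y_t-\Theta_{t,l}(y)\big)+\tfrac18b(y_t)\Big]\quad(1\le l\le M),\qquad F_0=0. \tag{4.3}$$

Let $q=\frac1{10}\min\{1,n/N\}$. The sample $\xi$ equals $0$ with probability $1-q$ and is otherwise uniform on $\{1,\dots,M\}$. Set
$$F(\cdot,\xi)=F_\xi,\qquad X_0=[-n^{-1/2},n^{-1/2}]^n,\qquad p=1,\qquad G_1\equiv-1 .$$
The constraint plays no role and may be deleted.

We say that $x$ *follows* a word $a$ of length $n$ if $y_t$ lies in the interior of $C^{a_{<t}}_{a_t}$ for every $t$. In that case $\Theta_{t,l}\equiv\tau_{a_{<t},l}$ near $x$.

**Lemma 4.2.** *Every realization has the following properties.*

1. *Each $F_l$ is $C^\infty$ and convex on $\mathbb R^n$, and $|\partial F_l/\partial x_t|\le n^{-1/2}$ for all $t$.*
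2. *$S(x,\lambda)=\|\nabla f(x)\|$ for all $x\in X_0$ and $\lambda\ge0$.*
3. *If $x$ follows a word with at least $n/2$ outer letters, then $\|\nabla f(x)\|\ge q/8$.*

**Proof.** Let $l\ge1$. Since $h''\ge0$ and $|h'|\le1$, the second derivative of $2\sqrt nF_l$ in the variables $y$, in a direction $\zeta$, is at least
$$\sum_k\frac{\eta^k}8b''(y_k)\zeta_k^2-C_\Theta\sum_t\eta^t\sum_{k<t,\ y_k\in[1,U]}\zeta_k^2 .$$
For $y_k\in[1,U]$, the coefficient of $\zeta_k^2$ is at least $\eta^k(\beta/8-2C_\Theta\eta)\ge0$. The other coefficients are positive. Hence $F_l$ is convex. Also,
$$2\sqrt n\,\frac{\partial F_l}{\partial x_t}=h'(y_t-\Theta_{t,l})+\tfrac18b'(y_t)-\sum_{k>t}\eta^{k-t}h'(y_k-\Theta_{k,l})\frac{\partial\Theta_{k,l}}{\partial y_t}. \tag{4.4}$$
The last sum has absolute value at most $2C_\Theta\eta\le1/8$. This proves 1.

If $|x_t|\ge1/(2\sqrt n)$, then $|y_t|\ge U+1$. The last sum in (4.4) vanishes, and the other two terms have the sign of $x_t$. Adding a normal vector of the box therefore cannot shorten $\nabla f(x)$. This proves 2.

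Suppose $x$ follows $a$ and $a_t$ is outer. Again the last sum vanishes. At least $3M/4$ labels do not occur in $a_{<t}$. For all of these labels, $h'(y_t-\Theta_{t,l})$ has the same value, either $1$ or $-1$. The average of (4.4) over $l$ thus has absolute value at least $3/4-1/4-1/8=3/8$. Consequently
$$\|\nabla f(x)\|\ge q\cdot\frac3{16\sqrt n}\cdot\sqrt{\frac n2}\ge\frac q8 .\qquad\square$$

Next we describe what one call reveals. Fix the sampled labels, and let $I$ be the set of nonzero ones. For a word $a$, let $I_a$ consist of the labels in $I$ that do not occur in $a$. Define the *visible table* $\mathcal T=(\tau_{a,l}:|a|<n,\ l\in I)$ and the *hidden set*
$$H_a=\bigcup\big\{[z^a_j,z^a_{j+1}]:\ 1\le j<K,\ \ j,j+1\notin\{3l:l\in I_a\}\big\}.$$
The complement of $H_a$ is the union of the interiors of the two outer cells and of the cells $C^a_l$ with $l\in I_a$.

A *probe* is a pair $(a,Y)$ with $Y\in\mathbb R$. It is *safe* if $\operatorname{dist}(Y,H_a)\ge1/2$. The *answer* to a safe probe is the index of the cell containing $Y$.

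**Lemma 4.3.** *Given the sampled labels and $\mathcal T$, a call (4.1) can be simulated by $n$ successive probes, provided that they are safe. The $t$-th probe is made at the word formed by the previous $t-1$ answers. The returned point follows the word formed by all $n$ answers.*

**Proof.** If no weight falls on a function $F_l$ with $l\ge1$, the returned point is determined by $\pi$. We then probe its coordinates $y_1,\dots,y_n$ in turn.

Otherwise, after scaling and absorbing constants and the indicator of $X_0$ into $\pi$, the objective is
$$\Phi(x)=\pi(x)+\sum_k\eta^k\Big[\sum_{l\in I}\omega_lh(y_k-\Theta_{k,l})+\tfrac18b(y_k)\Big],\qquad\omega_l\ge0,\quad\sum_l\omega_l=1 .$$
Given answers $a_1,\dots,a_{t-1}$, form $\Phi_t$ by replacing $\Theta_{k,l}$ with $\tau_{a_{<k},l}$ for $k\le t$ and with $0$ for $k>t$. This strictly convex function is known to the simulator. Let $x^{[t]}$ be its minimizer, with scaled coordinates $y^{[t]}$. Probe $(a_{<t},y^{[t]}_t)$, and call the answer $a_t$.

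We claim that $x^{[n]}$ follows $a$. On the domain of $\pi$ we have $|\Phi_n-\Phi_t|\le2U\eta^{t+1}$, so
$$\Phi_t(x^{[n]})-\Phi_t(x^{[t]})\le4U\eta^{t+1}. \tag{4.5}$$
Write $Y=y^{[t]}_t$ and $Y'=y^{[n]}_t$. The function $\Phi_t-\eta^tb(y_t)/8$ is convex, and $x^{[t]}$ minimizes $\Phi_t$. Hence the left side of (4.5) is at least
$$\frac{\eta^t}8\big[b(Y')-b(Y)-b'(Y)(Y'-Y)\big]=\frac{\eta^t}8\int_Y^{Y'}(Y'-u)\,b''(u)\,du .$$

Suppose $Y'$ is not interior to the cell containing $Y$. The segment from $Y$ to $Y'$ then contains an endpoint of that cell, which lies in $[1,U]$. By safety, the segment also contains the adjacent interval of length $1/2$ inside the cell. The integral is therefore at least $\beta/8$, which contradicts (4.2) and (4.5). The claim follows.

Thus $\Phi=\Phi_n$ near $x^{[n]}$. This point is a strict local minimizer of the convex function $\Phi$, and hence its unique global minimizer. In both cases, the sample functions near the returned point are determined by $\mathcal T$ and $a$. $\square$

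**Theorem 4.1.** *Let $n,N,Q\ge1$. For every subproblem method with $N$ samples and $Q$ calls, there is an instance of (1.1) with convex $C^\infty$ sample functions, satisfying (A1)–(A6) with $D_0=2$, $\kappa=\nu_g=\epsilon_0=1$ and $\rho_f=\rho_g=0$, for which the following holds. With probability at least $3/4$, the output point and every point returned by a call satisfy*
$$S(x,\lambda)\ge\frac1{80}\min\Big\{1,\frac nN\Big\}\qquad\text{for all }\lambda\ge0 .$$
*The same statement holds without the functional constraint.*

**Proof.** Use the random instance above, which satisfies the assumptions by Lemma 4.2. Treat the output as one additional local query. Condition on the sampled labels and on the random seed of the method. By Lemma 4.3, the run can be simulated from $\mathcal T$ and the answers to at most $Q'$ probes, up to the first unsafe probe.

Fix $k\le Q'$ and a string $\sigma$ of $k-1$ letters. Run the simulation with $\sigma$ prescribed as its first answers. Its $k$-th probe $(a,Y)$ has a word $a$ determined by $\sigma$, and a value $Y$ that is a function of $\mathcal T$. If this run is undefined, set $Y=0$.

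The table $\mathcal T$ involves $z^a$ only through the coordinates $z^a_{3l}$ with $l\in I_a$. All sequences at other words are independent of $z^a$. Applying Lemma 4.1 to each interval of $H_a$, we see that this probe is unsafe with probability at most $K\gamma$.

The first unsafe probe of the actual run, if there is one, arises from some pair $(k,\sigma)$. The probability of an unsafe probe is therefore at most
$$Q'(M+2)^{Q'}K\gamma=\frac1{20}.$$
Moreover $\mathbb E|I|\le qN\le n/10$, so $|I|\le n/2$ with probability at least $4/5$.

Thus, with probability at least $3/4$, all probes are safe and $|I|\le n/2$. A safe probe at $a$ is answered by an outer letter or by an element of $I_a$. The letters of a resulting word that are not outer are therefore distinct elements of $I$. Each such word has at least $n/2$ outer letters, and Lemma 4.2 gives $S(x,\lambda)\ge q/8$.

This probability includes the draw of the instance, so some fixed instance attains it. $\square$

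**Corollary 4.1.** *Normalize the constants as in Theorem 4.1, allowing also any fixed $\rho_f\ge0$ and $0\le\rho_g<1/2$. Let $0<\epsilon<1/110$. Among subproblem methods with any finite call budget depending on $n$ and $\epsilon$, the least number of samples that guarantees $\mathbb E\mathcal R\le\epsilon$ is $\Theta(n/\epsilon)$ in each of the following cases:*

1. *$p=0$, the sample functions are convex, and $n\ge\epsilon^{-2}$;*
2. *(A1)–(A6) hold and $n\ge\epsilon^{-5}$.*

**Proof.** Theorem 4.1 gives $\mathbb E\mathcal R\ge\frac1{110}\min\{1,n/N\}$ on some instance, so $N\ge n/(110\epsilon)$ is necessary. The upper bounds are Corollary 3.1 and Theorem 3.2. $\square$

**Remark 4.1.** The proof of Lemma 4.2 shows that $x-c^{-1}\nabla f(x)\in X_0$ for all $x\in X_0$ and $c\ge2$. On these instances, the projected gradient used in [19] thus equals $\nabla f(x)$ once its parameter is at least $2$. Replacing $G_1$ by a more negative constant meets the margin condition of that paper. Taking $n$ at least as large as the number of iterations shows that the gradient estimate in [19, Theorem 4.1] cannot hold with a constant depending only on the parameters in its assumptions.

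## 5 Conclusion

For Lipschitz weakly convex programs under (A1)–(A6), one tilted sample problem converts a small Moreau gradient of the Lagrangian into a small true stationarity residual. The conversion costs $O(n/\epsilon+\sqrt n/\epsilon^2)$ samples and needs no differentiability. For subproblem methods the term $n/\epsilon$ is unavoidable, even with exact solves and an arbitrarily large prescribed amount of sample reuse.

Three questions remain open. First, in the convex case our bounds do not match for $1\ll n\ll\epsilon^{-2}$, and we do not know whether the term $\sqrt n/\epsilon^2$ is necessary. Second, the dimension-free term $\epsilon^{-6}$ comes from a standard first phase and is not claimed to be optimal. Third, Theorem 4.1 does not cover estimators that may inspect the sample functions globally with no bound on the number of queries. Its instances depend on the call budget and have extremely large curvature. Whether unrestricted estimators also need a number of samples linear in $n$ is not settled here.
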